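# Kernel Embeddings without Optimistic Closure: Reinforcement Learning Needs a Tower of Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regret minimization in episodic reinforcement learning (RL) when the transition distribution has a Hilbert–Schmidt conditional mean embedding. Chowdhury and Oliveira proved a regret bound of $\tilde O(H\gamma_N\sqrt N)$ in this model under an additional optimistic closure assumption, and asked whether that assumption can be relaxed. We determine what the embedding alone guarantees. Take a one-dimensional state, two actions, a Gaussian kernel on states and a Matérn kernel on state-action pairs. The minimax regret over $T$ episodes of length $H$ is then
$$\Theta\Big(T\,\frac{\log^{(H)}T}{\log^{(H-1)}T}\Big),$$
where $\log^{(j)}$ is the $j$-fold logarithm. Even constant accuracy needs a number of episodes that is a tower of exponentials of height $H-1$. For two Matérn kernels, the number of episodes becomes doubly exponential in $H$ as soon as the state kernel is the smoother one. A tower lower bound also holds with a single stationary universal kernel in both roles.

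## 1 Introduction

An RL agent in a continuous state space rarely sees the same state twice. To keep its regret small, it must carry what it learns at one state over to others, and this requires some regularity of the transitions. Conditional mean embeddings (CMEs) express such regularity through two reproducing kernel Hilbert spaces (RKHSs). One assumes that the conditional expectation of each function in a state RKHS $\mathcal H_\psi$ lies in a state-action RKHS $\mathcal H_\phi$. These expectations can then be estimated by ridge regression, at a rate governed by $\mathcal H_\phi$ alone. Value functions, however, involve a maximum over actions and need not lie in $\mathcal H_\psi$. This paper measures the resulting cost.

### 1.1 Related work

Grünewälder et al. (2012) introduced CMEs for Markov decision processes (MDPs). Their error bound includes the error of approximating the optimal value function in $\mathcal H_\psi$, which a universal kernel makes arbitrarily small. Novelli et al. (2024) analyse policy mirror descent with a Hilbert–Schmidt embedding, under further regularity assumptions.

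Our starting point is Chowdhury and Oliveira (2022). Their algorithm CME-RL has regret $\tilde O(H\gamma_N\sqrt N)$ after $N=TH$ steps, where $\gamma_N$ is the information gain of $\mathcal H_\phi$. They assume *optimistic closure*: all optimistic value estimates lie in a fixed ball of $\mathcal H_\psi$. When this holds up to a uniform error $\zeta$, they state a bound with an extra term $4\zeta N$, and point to universal kernels as a way of making $\zeta$ small. They leave the relaxation of closure open, and Vakili (2024) raises it again.

Another line of work assumes that the conditional expectation of *every bounded* function is smooth (Yang et al., 2020; Maran et al., 2024b). For Sobolev kernels and transition densities of bounded RKHS norm, Hu and Simchi-Levi (2026) found the minimax regret. It is a power of $T$ below one, with a prefactor polynomial in $H$.

Lower bounds exponential in $H$ are known for linear realizability (Weisz et al., 2021), for RKHS models with large information gain (Du et al., 2021), and for Lipschitz MDPs (Maran et al., 2024a). The last is closest to ours, since it also magnifies a small feature of the state at each step, there by a constant factor. We know of no earlier lower bound for kernel-based RL that grows faster than exponentially in $H$.

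We borrow two tools. The first is the duality between moment matching and polynomial approximation of $|x|$ (Lepski et al., 1999; Cai and Low, 2011). The related failure of smooth kernel norms to control Wasserstein distances is studied by Vayer and Gribonval (2023). The second is the combination of EXP4 (Auer et al., 2002) with trajectory trees (Kearns et al., 1999).

### 1.2 Contributions

We keep the embedding assumption of Chowdhury and Oliveira, including its Hilbert–Schmidt bound, and remove closure.

- We construct a time-homogeneous MDP that carries one bit through the whole episode while its embedding stays almost constant (Lemma 2). This makes the one-step loss from moment matching compound $H-1$ times.
- For a Gaussian state kernel, the number of episodes needed for accuracy $\epsilon$ is $\exp^{(H-1)}\big(\Theta(\epsilon^{-1}\log\epsilon^{-1})\big)$, with constants independent of $H$ (Theorem 1).
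- For Matérn kernels of smoothness $\tau$ on states and $\nu<\tau$ on state-action pairs, we determine the exponent of $1/\epsilon$ to within an additive 2. It grows as $(\tau/\nu)^H$. For $\tau\le\nu$ it is at most 4 (Theorem 2).
- Using the same kernel in both roles does not in general avoid the tower (Theorem 3).

## 2 Preliminaries

**Notations.** We write $\exp^{(j)}$ and $\log^{(j)}$ for $j$-fold iterates. The space $W^m$ consists of the functions on $[-1,1]$ with $m$ derivatives in $L^2$. The RKHSs $\mathcal H_\psi,\mathcal H_\phi$ have kernels $k_\psi,k_\phi$, feature maps $\psi,\phi$ and norms $\|\cdot\|_\psi,\|\cdot\|_\phi$. A signed measure $\sigma$ has embedding $\vartheta_\sigma=\int\psi\,d\sigma$, and we set $\|\sigma\|_\psi=\|\vartheta_\sigma\|_\psi$. Positive constants $c,C$ may change between lines and depend only on the kernels and the bound $B$ below. A constant $C_H$ may also depend on $H$.

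**Regret minimization in episodic MDPs.** The episode length is $H\ge2$ and the action space is $\{-1,+1\}$. The state space is $[-1,1]$, except in Theorem 3. The reward $R(s,a)\in[0,1]$ is known and the transition distribution $P(\cdot|s,a)$ is unknown. Neither depends on the step. We write $Pf(s,a)=\int f\,dP(\cdot|s,a)$. The optimal values satisfy
$$Q_h^\star=R+PV_{h+1}^\star,\qquad V_h^\star=\max_aQ_h^\star(\cdot,a),\qquad V_{H+1}^\star=0,$$
and $V_h^\pi$ is the value of a policy $\pi$. An adversary fixes the initial states $s_1^t$ in advance. An agent that plays $\pi^t$ in episode $t$ has regret $\sum_{t\le T}[V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)]$.

**Assumption 1 (Bounded embedding).** We have $\|R\|_\phi\le B$. There is an operator $\Theta_P:\mathcal H_\phi\to\mathcal H_\psi$ with $\|\Theta_P\|_{\rm HS}\le B$ such that $\vartheta_{P(\cdot|s,a)}=\Theta_P\phi(s,a)$ for all $(s,a)$.

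In particular $Pf=\Theta_P^*f$ for $f\in\mathcal H_\psi$, so $\|Pf\|_\phi\le B\|f\|_\psi$. Let $\mathcal R^\star(T)$ be the minimax expected regret under Assumption 1. Let $T^\star(\epsilon)$ be the least $T\ge1$ with $\mathcal R^\star(T)\le\epsilon T$.

**Kernels.** Fix an integer $m\ge2$ and put $\nu=m-\frac12$. Let $k_\nu$ be the Matérn kernel of smoothness $\nu$, with $k_\nu(s,s)=1$. Its spectral density is of order $(1+\omega^2)^{-m}$, and its RKHS is $W^m$ with an equivalent norm (Wendland, 2005, Ch. 10). We take
$$k_\phi((s,a),(s',a'))=k_\nu(s,s')\,\mathbb 1\{a=a'\}.$$
Then $\gamma_N=\tilde O(N^{1/(2m)})$ (Vakili et al., 2021), so $\gamma_N\sqrt N$ is close to $\sqrt N$ for large $m$.

The state kernel $k_\psi$ is either the Gaussian kernel $e^{-(s-s')^2/2}$ or a Matérn kernel $k_\tau$, where $\tau=M-\frac12$ for a positive integer $M$. Both are universal. We fix any $B>\|1\|_\phi$. This threshold is the value of $\|\Theta_P\|_{\rm HS}$ for an MDP that always jumps to the same state.

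**Remark 1.** A state kernel smoother than $k_\phi$ is the natural case for Assumption 1. For the MDP that never moves, $\Theta_P^*$ is the inclusion of $\mathcal H_\psi$ in $\mathcal H_\phi$. This inclusion is Hilbert–Schmidt for the Gaussian kernel, and for $k_\tau$ exactly when $\tau>\nu$.

Finally, fix a smooth function $b:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Suppose that the points of $X\subset[-1,1]$ are at least $r$ apart, where $r\le1$, and that $|c_x|\le1$. The bumps below then have disjoint supports, so
$$\Big\|\sum_{x\in X}c_x\,b\Big(\frac{\cdot-x}{r}\Big)\Big\|_{W^m}\le C\sqrt{|X|}\,r^{-\nu}\le Cr^{-m}.\tag{1}$$

## 3 RKHS embeddings of moment-matched distributions

### 3.1 Distributions with nearly equal embeddings

We need two distributions that are easy to tell apart in $\mathcal H_\phi$ and hard to tell apart in $\mathcal H_\psi$. The following lattice version of the classical moment-matching pair provides them.

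**Lemma 1 (Moment-matched pair).** There is an absolute constant $\beta\in(0,1]$ with the following property. Let $\ell\ge6/\beta$ be an integer, let $0<w\le\frac18$, and put $r=w\ell^{-4}$. There are probability measures $\lambda^0,\lambda^1$ with disjoint supports in $r\mathbb Z\cap[-w,w]$ such that
$$\int|x|\,d(\lambda^1-\lambda^0)\ge\frac{\beta w}{\ell},\qquad
\|\lambda^1-\lambda^0\|_\psi\le\begin{cases}\ell^{-\ell/2}&\text{for the Gaussian kernel,}\\ Cw^\tau&\text{for }k_\tau,\text{ if }\ell\ge M.\end{cases}$$

### 3.2 A hidden shift register

For $1\le j<H$, take a pair $\lambda_j^0,\lambda_j^1$ from Lemma 1 with parameters $\ell_j,w_j,r_j$, and put $\eta_j=\|\lambda_j^1-\lambda_j^0\|_\psi$. We require the scales to be nested:
$$w_{j+1}\le r_j/16.\tag{2}$$
The next state will be a sum of $H-1$ independent *digits*. Let $\mu_0=\lambda_1^0*\cdots*\lambda_{H-1}^0$. Let $\mu_j$ be the same convolution with $\lambda_j^0$ replaced by $\lambda_j^1$. Under $\mu_j$ we say that digit $j$ is *marked*.

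To read the mark, let $\Lambda_j^0,\Lambda_j^1$ be the supports of the $j$-th pair. For $2\le j<H$ define
$$X_j=\Lambda_1^0+\dots+\Lambda_{j-1}^0+\Lambda_j^1,\qquad \chi_j(s,a)=\sum_{x\in X_j}b\Big(\frac{s-x}{r_j}\Big).$$
The unknown parameter is a sign vector $\xi\in\{\pm1\}^n$. It enters only near the initial states $z_i=\frac12+\frac{2i-1}{4n}$, through
$$\chi_H(s,a)=\sum_{i=1}^n\mathbb 1\{a=\xi_i\}\,b\big(2n(s-z_i)\big).$$
The MDP is
$$P^\xi(\cdot|s,a)=\mu_0+\sum_{j=1}^{H-1}\chi_{j+1}(s,a)\,(\mu_j-\mu_0),\qquad R(s,a)=\tfrac12+c_0\,a\,s\,b(s),\tag{3}$$
where $c_0\in(0,1]$ is small enough that $\|R\|_\phi\le B$.

**Lemma 2 (Shift register).** Equation (3) defines an MDP. Put $\Gamma_H=n^m$ and $\Gamma_j=\min\{r_j^{-m},\,r_j^{-\nu}\prod_{i\le j}(2\ell_i^2)\}$ for $j<H$. Then
$$\|\Theta_{P^\xi}\|_{\rm HS}\le\|1\|_\phi+C\sum_{j=1}^{H-1}\eta_j\Gamma_{j+1},\tag{4}$$
$$Q_1^\star(z_i,\xi_i)-Q_1^\star(z_i,-\xi_i)\ge\Delta:=\frac{c_0\beta w_1}{2\ell_1}.\tag{5}$$
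If $T\le n$ and $s_1^t=z_t$, every algorithm has expected regret at least $\Delta T/2$ for some $\xi$.

**Proof sketch of Lemma 2.** The correct first action marks the finest digit. Each later transition moves the mark to the next coarser digit. At step $H$ it reaches digit 1, where it raises the expected value of $\max_aR(s,a)=\frac12+c_0|s|$. Reading digit $j+1$ costs $\Gamma_{j+1}$ in $\mathcal H_\phi$. This cost is multiplied by $\eta_j$, because the result is written only into digit $j$. Complete proofs of all results are in the appendices.

## 4 Limits of RL using RKHS embeddings

### 4.1 An exponential weights algorithm

Our upper bounds run EXP4 over a finite set of policies. They make no claim of computational efficiency.

**Lemma 3 (Finite policy classes).** For each finite set $\Pi$ of deterministic policies, there is an algorithm such that, in every MDP with two actions and for every $\pi\in\Pi$,
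$$\mathbb E\sum_{t\le T}\big[V_1^\pi(s_1^t)-V_1^{\pi^t}(s_1^t)\big]\le H\sqrt{2^{H+1}T\log|\Pi|}.$$

### 4.2 Minimax regret for a Gaussian state kernel

**Theorem 1 (Tower of exponentials).** Let $k_\psi$ be Gaussian. There are $c,C,\epsilon_0>0$, independent of $H$, such that for all $H\ge2$ and $0<\epsilon\le\epsilon_0$,
$$\begin{aligned}\mathcal R^\star(T)&>\epsilon T&&\text{if }1\le T\le\exp^{(H-1)}\big(\tfrac c\epsilon\log\tfrac1\epsilon\big),\\ \mathcal R^\star(T)&\le\epsilon T&&\text{if }T\ge\exp^{(H-1)}\big(\tfrac C\epsilon\log\tfrac1\epsilon\big).\end{aligned}$$
Consequently $\mathcal R^\star(T)=\Theta\big(T\log^{(H)}T/\log^{(H-1)}T\big)$ once $\log^{(H-1)}T$ exceeds a constant.

For $H=2$ the minimax regret is already of order $T\log\log T/\log T$, and each further step adds a logarithm. After decreasing $\epsilon_0$ if necessary, the regret exceeds $\epsilon_0T$ for all $T\le\exp^{(H-1)}(1)$.

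**Remark 2.** Theorem 1 does not contradict the bound of Chowdhury and Oliveira under closure. It shows that universality of $k_\psi$ cannot replace closure. Suppose that a regret bound $F(\zeta,H)N^{1-\alpha}+4\zeta N$, with $\alpha>0$, holds for all $\zeta>0$ under Assumption 1. Taking $\zeta=\epsilon_0/(8H)$ and $T=\lfloor\exp^{(H-1)}(1)\rfloor$ gives $F(\zeta,H)\ge\epsilon_0T^\alpha/(2H)$. So $F$ must itself be of tower size.

**Conversion to a PAC lower bound.** The lower bound survives access to a simulator. Let the initial state in (3) be uniform on $\{z_1,\dots,z_n\}$. A query reveals at most one sign $\xi_i$, even if it returns the whole distribution $P^\xi(\cdot|s,a)$. For uniformly random $\xi$, a policy computed from $n/2$ queries therefore has expected suboptimality at least $\Delta/4$. The parameters used for Theorem 1 give $\Delta/4\ge\epsilon$, with $n$ of tower size.

**Proof sketch of Theorem 1.** A digit of order $\ell$ has $\eta\le\ell^{-\ell/2}$ but costs only a power of $\ell$ to read. By (4), the next digit can therefore have order $\ell^{c\ell}$. Starting from $\ell_1\asymp1/\epsilon$, we obtain a tower of initial states, each with its own unknown sign. Conversely, a Lipschitz function can be approximated to relative accuracy $1/x$ with relative Gaussian RKHS norm $x^{Cx}$. Each Bellman backup thus exponentiates the required resolution at most once.

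### 4.3 A threshold for Matérn state kernels

**Theorem 2 (Doubly exponential growth).** Let $k_\psi=k_\tau$. There is $c>0$, independent of $H$, such that the following holds for all $H\ge2$ and $0<\epsilon\le c$. If $\tau>\nu$, then
$$(c/\epsilon)^{\kappa}\le T^\star(\epsilon)\le C_H\,\epsilon^{-\kappa-2}\log(1/\epsilon),\qquad \kappa=\frac\tau m\Big(\frac\tau\nu\Big)^{H-2}.$$
If $\tau\le\nu$, then $T^\star(\epsilon)\le C_H\,\epsilon^{-4}$.

For the common choices $\nu=\frac32$ and $\tau=\frac52$, we have $\kappa=\frac54(\frac53)^{H-2}$. By Remark 1, the exponent diverges with $H$ for exactly those Matérn pairs under which the motionless MDP has a Hilbert–Schmidt embedding.

**Proof sketch of Theorem 2.** Writing at scale $w$ has norm about $w^\tau$, and reading at scale $w'$ costs about $(w')^{-\nu}$. The register can therefore use $w'\approx w^{\tau/\nu}$. For the upper bound, the same ratio controls the loss of smoothness in a backup. This yields a near-optimal policy that switches action only $O(\epsilon^{-\kappa})$ times along the interval.

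### 4.4 Robustness to the choice of kernels

Theorem 2 might suggest that it is safe to use one kernel in both roles. This fails for the sum of a Matérn kernel in one coordinate and a Gaussian kernel in both. On states $s=(x,y)\in[-1,1]^2$, let
$$k_\psi(s,s')=k_\nu(x,x')+e^{-|s-s'|^2/2},\qquad k_\phi((s,a),(s',a'))=k_\psi(s,s')\,\mathbb 1\{a=a'\}.\tag{6}$$
The kernel $k_\psi$ is stationary and universal. Information gain is subadditive over sums of kernels, so $\gamma_N$ is still $\tilde O(N^{1/(2m)})$.

**Theorem 3 (A single kernel).** For the kernels (6), there is a constant $C$ depending only on $k_\nu$ such that, for all $H\ge2$ and $B\ge CH^{5m}$,
$$\mathcal R^\star(T)\ge T/7\qquad\text{for all }T\le\exp^{(H-2)}(H).$$

**Proof sketch of Theorem 3.** We store the bit in the correlation between $x$ and a random sign $y$, which only the Gaussian part of the kernel detects. The transition reads $x$ through the Matérn part and never reads $y$. Instead, the reward pays the agent to supply $y$ as its action.

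## 5 Conclusion

With a Gaussian state kernel, a bounded conditional mean embedding does permit no-regret learning, but only at an iterated-logarithmic rate. Any relaxation of optimistic closure that keeps a polynomial guarantee must exclude the MDPs (3). These have a fixed smooth reward, transitions of rank at most $H$, and an almost constant embedding. We have not closed the additive gap of 2 in the exponent of Theorem 2, and we prove no matching upper bound for Theorem 3.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- S. Bernstein (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.*
- T. Cai, M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- S. R. Chowdhury, R. Oliveira (2022). Value function approximations via kernel embeddings for no-regret reinforcement learning. *ACML*; arXiv:2011.07881.
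- R. DeVore, G. Lorentz (1993). *Constructive Approximation.* Springer.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang (2021). Bilinear classes: a structural framework for provable generalization in RL. *ICML.*
- S. Grünewälder, G. Lever, L. Baldassarre, M. Pontil, A. Gretton (2012). Modelling transition dynamics in MDPs with RKHS embeddings. *ICML.*
- H. Hu, D. Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- M. Kearns, Y. Mansour, A. Ng (1999). Approximate planning in large POMDPs via reusable trajectories. *NIPS.*
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms.* Cambridge University Press.
- O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields.*
- D. Maran, A. M. Metelli, M. Papini, M. Restelli (2024a). No-regret reinforcement learning in smooth MDPs. arXiv:2402.03792.
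- D. Maran, A. M. Metelli, M. Papini, M. Restelli (2024b). Local linearity: the key for no-regret reinforcement learning in continuous MDPs. *NeurIPS.*
- L. Nirenberg (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa.*
- P. Novelli, M. Pratticò, M. Pontil, C. Ciliberto (2024). Operator world models for reinforcement learning. arXiv:2406.19861.
- S. Vakili (2024). Open problem: order optimal regret bounds for kernel-based reinforcement learning. *COLT.*
- S. Vakili, K. Khezeli, V. Picheny (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS.*
- T. Vayer, R. Gribonval (2023). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR.*
- G. Weisz, P. Amortila, C. Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT.*
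- H. Wendland (2005). *Scattered Data Approximation.* Cambridge University Press.
- Z. Yang, C. Jin, Z. Wang, M. Wang, M. Jordan (2020). On function approximation in reinforcement learning: optimism in the face of large state spaces. arXiv:2011.04622.

## Appendix A. Proofs of the lemmas

We use four classical facts on $[-1,1]$ (Bernstein, 1914; DeVore and Lorentz, 1993). Here $p$ is a polynomial of degree at most $\ell$, with $\ell\ge1$.

- *Bernstein's theorem:* $\|p-|x|\|_\infty\ge\beta/\ell$ for an absolute $\beta\in(0,1]$.
- *Markov's inequality:* $\|p'\|_\infty\le\ell^2\|p\|_\infty$.
- *Bernstein's growth lemma:* $|p(z)|\le(1+\sqrt2)^\ell\|p\|_\infty$ for complex $|z|\le1$.
- *Jackson's theorem:* each $L$-Lipschitz function is uniformly within $CL/\ell$ of some such $p$.

### A.1 Proof of Lemma 1

Let $G=\ell^{-4}\mathbb Z\cap[-1,1]$. Suppose that a polynomial $p$ of degree at most $\ell$ is within $\beta/(2\ell)$ of $|x|$ on $G$. Markov's inequality gives $\|p\|_\infty\le2+\|p\|_\infty/(2\ell^2)$, so $\|p\|_\infty\le4$. Since $\ell\ge6/\beta$, we obtain
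$$\|p-|x|\|_\infty\le\frac\beta{2\ell}+\frac{4\ell^2+1}{2\ell^4}<\frac\beta\ell,$$
which contradicts Bernstein's theorem.

By duality in $\ell^\infty(G)$, there is therefore a signed measure on $G$ of total variation norm 1 that annihilates these polynomials and integrates $|x|$ to at least $\beta/(2\ell)$. Twice its positive part and twice its negative part are probability measures with disjoint supports. Dilate them by $w$ to obtain $\lambda^1$ and $\lambda^0$. This proves the first inequality.

Put $\sigma=\lambda^1-\lambda^0$. Its moments vanish up to order $\ell$, so Taylor's theorem gives $|\hat\sigma(\omega)|\le2|w\omega|^i/i!$ for $0\le i\le\ell$. Moreover, $\|\sigma\|_\psi^2$ is the integral of $|\hat\sigma|^2$ against the spectral measure of $k_\psi$.

For the Gaussian kernel this measure is standard normal, with $2\ell$-th moment $(2\ell-1)!!\le\ell^\ell$. Hence
$$\|\sigma\|_\psi\le2w^\ell\ell^{\ell/2}/\ell!\le2(ew)^\ell\ell^{-\ell/2}\le\ell^{-\ell/2}.$$
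For $k_\tau$, the cases $i=0$ and $i=M$ give
$$\|\sigma\|_\psi^2\le C\int\min\{1,|w\omega|^{2M}\}\,|\omega|^{-2M}d\omega\le Cw^{2\tau}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

**Supports.** By (2), $\sum_{i>j}w_i\le r_j/15$. Consider two different strings $(x_1,\dots,x_j)$ with $x_i\in\Lambda_i^0\cup\Lambda_i^1$. Their sums are at least $r_j$ apart. This is clear if they first differ at position $j$. If they first differ at $i<j$, the distance is at least $r_i-2r_i/15\ge r_j$.

Thus the points of $X_j$ are at least $r_j$ apart, and at least $r_j$ away from $Z_j=\Lambda_1^0+\dots+\Lambda_j^0$. For $2\le j<H$ we have the following.

- The support of $\mu_j$ is within $r_j/15$ of $X_j$, so $\chi_j=1$ on it.
- The support of $\chi_j$ is within $r_j/2$ of $X_j$.
- The supports of $\mu_0$ and of all $\chi_i$ with $j<i<H$ are within $r_j/4$ of $Z_j$, so $\chi_j=0$ on them.

All the measures $\mu_j$ and the functions $\chi_2,\dots,\chi_{H-1}$ are supported in $[-\frac14,\frac14]$, while $\chi_H$ is supported in $(\frac12,1)$. Hence $\sum_j\chi_j\le1$, and (3) is a mixture of probability measures.

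**Embedding.** By the reproducing property,
$$\Theta_{P^\xi}=\vartheta_{\mu_0}\otimes1+\sum_{j<H}\vartheta_{\mu_j-\mu_0}\otimes\chi_{j+1}.$$
We have $\|\mu_0\|_\psi\le1$. Convolution with a probability measure does not increase the modulus of a Fourier transform, so $\|\mu_j-\mu_0\|_\psi\le\eta_j$. Since $|X_j|\le\prod_{i\le j}(3\ell_i^4)$, inequality (1) gives $\|\chi_j\|_\phi\le C\Gamma_j$. It also gives $\|\chi_H\|_\phi\le Cn^m$. The triangle inequality proves (4).

**Values.** After the first step, the state lies in $[-\frac14,\frac14]$. There actions do not affect transitions, and the best reward is $\frac12+c_0|s|$. If the first action at $z_i$ is $\xi_i$, the states $s_2,\dots,s_H$ have laws $\mu_{H-1},\dots,\mu_1$. Otherwise they all have law $\mu_0$. The left side of (5) therefore equals
$$c_0\sum_{j<H}\int|s|\,d(\mu_j-\mu_0).$$
The function $|s|$ is 1-Lipschitz. So the integral for $j=1$ is at least $\beta w_1/\ell_1-2\sum_{i\ge2}w_i$, and the integral for $j\ge2$ is at least $-2w_j$. Finally, $4\sum_{i\ge2}w_i\le r_1/2\le\beta w_1/(2\ell_1)$. This proves (5).

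**Regret.** Draw $\xi$ uniformly. Before episode $t$, the agent has visited only $z_1,\dots,z_{t-1}$ and points of $[-\frac14,\frac14]$. Transitions from these states do not involve $\xi_t$. The first action of episode $t$ is therefore wrong with probability $\frac12$, and in that case the episode has regret at least $\Delta$. The regret averaged over $\xi$ is at least $\Delta T/2$. $\blacksquare$

### A.3 Proof of Lemma 3

For each episode $t$, draw in advance an independent binary tree with root $s_1^t$. The child of a node $s$ under action $a$ is drawn from $P(\cdot|s,a)$. Following actions down the tree simulates the MDP.

Regard the $2^H$ action sequences as arms, each with its total reward in $[0,H]$. Given the trees, each policy is an expert that recommends one arm per episode. With $K$ arms and rewards in $[0,1]$, EXP4 has expected regret at most $\sqrt{2KT\log|\Pi|}$ (Lattimore and Szepesvári, 2020, Theorem 18.1).

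The agent can run EXP4 without seeing the trees. It samples $\pi^t$ from the current weights and executes it. The update needs only the observed return and the set of experts that recommended the played arm. These are exactly the policies that agree with every action on the observed trajectory. The tree of episode $t$ is independent of $\pi^t$, so taking expectations over the trees gives the claim. $\blacksquare$

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 1

**Lower bound.** In Lemma 2, take $w_1=\frac18$ and $\ell_1=\lfloor c_0\beta/(64\epsilon)\rfloor$, so that $\Delta\ge4\epsilon$. Set
$$\ell_{j+1}=\big\lceil\ell_j^{\,\ell_j/(20m)}\big\rceil,\qquad w_j=1/\ell_j\quad(j\ge2),\qquad n=\ell_H.\tag{7}$$
By decreasing $\epsilon_0$, we can make $\ell_1$ exceed any given constant. Then $r_j\ge\ell_j^{-5}$ and $\ell_{j+1}\ge e^{\ell_j}\ge16\ell_j^5$, so (2) holds. Moreover,
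$$\eta_j\Gamma_{j+1}\le\ell_j^{-\ell_j/2}\,\ell_{j+1}^{5m}\le2^{5m}\ell_j^{-\ell_j/4}.\tag{8}$$
The $\ell_j$ are distinct integers, so the second term of (4) is at most $C\sum_{i\ge\ell_1}i^{-i/4}$. For small $\epsilon_0$, this is below $B-\|1\|_\phi$ for every $H$. Hence Assumption 1 holds.

Lemma 2 now gives $\mathcal R^\star(T)\ge2\epsilon T$ for $T\le n$, and
$$n\ge\exp^{(H-2)}(\ell_2)\ge\exp^{(H-1)}\Big(\frac{\ell_1\log\ell_1}{20m}\Big)\ge\exp^{(H-1)}\Big(\frac c\epsilon\log\frac1\epsilon\Big).$$

**Upper bound.** We begin with an approximation lemma.

**Lemma 4 (Gaussian approximation).** There is an absolute constant $A_0>0$ with the following property. If $f$ is $L$-Lipschitz and bounded by $L$, and $x\ge2$, then some $u\in\mathcal H_\psi$ satisfies $\|f-u\|_\infty\le L/x$ and $\|u\|_\psi\le Lx^{A_0x}$.

*Proof.* The function $f(s)e^{s^2/2}$ is $4L$-Lipschitz. By Jackson's theorem, it is within $L/x$ of a polynomial $p=\sum_ip_is^i$ of degree $\ell\le Cx$, and $\|p\|_\infty\le3L$. Put $u=pe^{-s^2/2}$, so that $\|f-u\|_\infty\le L/x$. The Gaussian kernel has the feature map $(s^ie^{-s^2/2}/\sqrt{i!})_{i\ge0}$. Parseval's identity on the unit circle and the growth lemma give
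$$\|u\|_\psi^2\le\ell!\sum_ip_i^2\le\ell!\,9^\ell(3L)^2\le L^2x^{2A_0x}.\qquad\square$$

Since $m\ge2$, there is $K\ge1$ such that each $f$ with $\|f\|_\phi\le B$ is $K$-Lipschitz in $s$ and bounded by $K$. Put $A=A_0+2$ and
$$\zeta_h=2^{h-H-4}\epsilon,\qquad x_H=16K/\epsilon,\qquad x_{h-1}=x_h^{Ax_h}.$$
Then $\sum_h\zeta_h\le\epsilon/8$, $x_{h-1}\ge2x_h$ and $\zeta_hx_h\ge1$.

Starting from $\tilde V_{H+1}=0$, we construct $\tilde V_h\in\mathcal H_\psi$ backwards, with $\tilde Q_h=R+P\tilde V_{h+1}$. We maintain that the supremum norm and the Lipschitz constant of $\tilde Q_h(\cdot,a)$ are at most $\zeta_hx_h$. This holds for $h=H$. Given it for $h$, Lemma 4 provides $\tilde V_h$ with
$$\|\tilde V_h-\max_a\tilde Q_h(\cdot,a)\|_\infty\le\zeta_h,\qquad\|\tilde V_h\|_\psi\le\zeta_hx_h^{1+A_0x_h}.$$
By Assumption 1, both quantities for $\tilde Q_{h-1}$ are at most
$$K(1+\|\tilde V_h\|_\psi)\le2K\zeta_hx_h^{1+A_0x_h}\le\zeta_{h-1}x_{h-1},$$
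where we used $x_h\ge4K$. This completes the induction.

Divide $[-1,1]$ into $\lceil2x_h\rceil$ equal cells at step $h$. Let $\Pi$ consist of all policies that are constant on these cells. This set does not depend on $P$, and $\log|\Pi|\le\sum_h3x_h\le6x_1$.

Let $\pi\in\Pi$ be greedy for $\tilde Q_h$ at the midpoint of each cell. Then $\tilde Q_h(s,\pi_h(s))\ge\max_a\tilde Q_h(s,a)-2\zeta_h$ for all $s$. Backward induction gives
$$V_h^\star\le\tilde V_h+\sum_{i\ge h}\zeta_i,\qquad V_h^\pi\ge\tilde V_h-3\sum_{i\ge h}\zeta_i.$$
So $\pi$ is $\epsilon/2$-optimal from every state. By Lemma 3, the regret is at most $\epsilon T$ once $T\ge48H^22^Hx_1/\epsilon^2$. Since $x_1\ge2^{H+3}/\epsilon$, it suffices that $T\ge x_1^5$.

Put $y_h=5Ax_h\log x_h$. We have $x_{h-1}^3\ge e^{3A}\ge5A$, so $y_{h-1}\le x_{h-1}^5=e^{y_h}$. Therefore
$$x_1^5=e^{y_2}\le\exp^{(H-1)}(y_H)\le\exp^{(H-1)}\Big(\frac C\epsilon\log\frac1\epsilon\Big).$$

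For the last assertion of the theorem, put $L=\log^{(H-1)}T$. Apply the two bounds with $\epsilon$ equal to a small and a large constant multiple of $(\log L)/L$, respectively. $\blacksquare$

### B.2 Proof of Theorem 2

Write $\rho=\tau/\nu$. If $\tau>\nu$, then $\tau-\nu\ge1$.

**Lower bound.** Let $\tau>\nu$. Fix an integer $\ell\ge\max\{6/\beta,M\}$, a constant $D\ge16\ell^4$, and $u\in(0,1]$. In Lemma 2, take
$$\ell_j=\ell,\qquad w_j=D^{-(j+m)}u^{\rho^{j-1}},\qquad n=\lceil u^{-\kappa}\rceil.$$
Then $w_{j+1}\le w_j/D$, so (2) holds. The powers of $u$ cancel in (4):
$$w_j^\tau w_{j+1}^{-\nu}=D^{\nu-(j+m)(\tau-\nu)}\le D^{-j},\qquad w_{H-1}^\tau n^m\le2^m/D.$$
The second term of (4) is therefore at most $C/D+C\sum_{j\ge1}(2\ell^2)^{j+1}D^{-j}$. We fix $D$, independently of $H$ and $u$, so that this is below $B-\|1\|_\phi$. Then $\Delta=4cu$ for a constant $c$. Taking $u=\epsilon/c$ gives $\mathcal R^\star(T)\ge2\epsilon T$ for all $T\le(c/\epsilon)^\kappa$.

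**Upper bound.** For $q\ge1$, let $\mathcal F(m,q)$ be the class of functions $f$ with the following property. There is a constant $L$ such that, for every $\zeta\in(0,1]$, some $f_\zeta\in W^m$ satisfies
$$\|f-f_\zeta\|_\infty\le L\zeta,\qquad\|f_\zeta\|_{W^m}\le L\zeta^{1-q}.$$
Define $\mathcal F(M,q)$ likewise. These are linear spaces that increase with $q$. In the rest of this proof, constants may also depend on $H$, on $q$ and on the constants $L$ of the input functions, but not otherwise on the MDP.

**Lemma 5 (Loss of smoothness in a backup).**

1. If $M>m$, then $\max_aR(\cdot,a)\in\mathcal F(M,\tau)$.
2. If $f\in\mathcal F(M,q)$, then $(R+Pf)(\cdot,a)\in\mathcal F(m,q)$.
3. If $M>m$, then $\mathcal F(m,q)\subset\mathcal F(M,\rho q)$.
4. If $q>M$, then $\mathcal F(M,q)$ is closed under the maximum of two functions.

*Proof.* (1) Let $f=\max_aR(\cdot,a)$, and let $g$ satisfy $g''=\sum_a|R''(\cdot,a)|$ and $g(0)=g'(0)=0$. Then $f$ is Lipschitz and $f+g$ is convex, so $f'$ has bounded variation. Extend $f$ linearly to vanish at $\pm2$, and by zero beyond. Its second derivative is a finite measure, so $|\hat f(\omega)|\le C/(1+\omega^2)$. Discarding the frequencies $|\omega|>1/\zeta$ changes $f$ by at most $C\zeta$. The result has $W^M$ norm at most $C\zeta^{3/2-M}=C\zeta^{1-\tau}$.

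(2) Use $R+Pf_\zeta$. The operator $P$ does not increase supremum norms, and Assumption 1 bounds it from $W^M$ to $W^m$.

(3) Extend $f_\zeta$ boundedly to $W^m(\mathbb R)$ and discard the frequencies $|\omega|>\Omega=\zeta^{-q/\nu}$. By Cauchy–Schwarz, the uniform error is at most $C\Omega^{-\nu}\zeta^{1-q}=C\zeta$. The $W^M$ norm is at most $C\Omega^{M-m}\zeta^{1-q}=C\zeta^{1-\rho q}$.

(4) It suffices to treat $|f|$ and $\zeta=2^{-J}$. Write $f_\zeta=\sum_{j=0}^Jd_j$, where $d_0=f_1$ and $d_j=f_{2^{-j}}-f_{2^{1-j}}$. Then $\|d_j\|_\infty\le C2^{-j}$ and $\|d_j\|_{W^M}\le C2^{j(q-1)}$. For $1\le i\le M$, the Gagliardo–Nirenberg inequality (Nirenberg, 1959) gives
$$\|d_j^{(i)}\|_{L^{2M/i}}\le C\|d_j\|_\infty^{1-i/M}\|d_j\|_{W^M}^{i/M}\le C2^{j(qi/M-1)}.$$
These bounds increase geometrically in $j$ because $q>M$. Hence $v=f_\zeta/\zeta$ satisfies $\|v^{(i)}\|_{L^{2M/i}}\le C\zeta^{-qi/M}$.

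Let $F(x)=\sqrt{1+x^2}$. Then $\zeta F(v)$ is uniformly within $C\zeta$ of $|f|$. Each derivative of $F$ of positive order is bounded. So $(F\circ v)^{(M)}$ is a finite sum of bounded functions times products $v^{(i_1)}\cdots v^{(i_l)}$, with positive orders summing to $M$. By Hölder's inequality, each product has $L^2$ norm at most $C\zeta^{-q}$. Thus $\|\zeta F(v)\|_{W^M}\le C\zeta^{1-q}$. $\square$

Suppose that $\tau>\nu$. Then $\tau\rho>\tau+1>M$, and Lemma 5 gives $V_h^\star\in\mathcal F(M,\tau\rho^{H-h})$ by backward induction. Hence every $Q_h^\star(\cdot,a)$ lies in $\mathcal F(m,q)$ with $q=\tau\rho^{H-2}=m\kappa$.

If $\tau\le\nu$, then $\mathcal F(m,q)\subset\mathcal F(M,q)$. Parts 2 and 4 give the same conclusion with $q=m+1$.

We now find a near-optimal policy with few switches. Fix $h$ and $\zeta\le\frac12$. Choose $g$ uniformly within $C\zeta$ of $Q_h^\star(\cdot,1)-Q_h^\star(\cdot,-1)$, with $\|g\|_{W^m}\le C\zeta^{1-q}$. Divide $[-1,1]$ into $\lceil\zeta^{-q}\rceil$ equal cells, on each of which $g$ varies by at most $C\zeta$.

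Scan the cells from left to right, starting with $a=1$. Change the current action $a$ whenever $ag\le-\zeta$ at the midpoint of a cell, and then assign the current action to that cell. This rule loses at most $C\zeta$ in $Q_h^\star$ at every state. Using such a rule at each step gives a policy that is $C_H\zeta$-optimal.

At successive switches, $g$ alternates in sign and has magnitude at least $\zeta$. If there are at least $Jm+1$ switches, we obtain $J$ intervals $I$ with disjoint interiors, each containing $m+1$ switch points and hence $m$ zeros of $g$. By Rolle's theorem, each of $g,g',\dots,g^{(m-1)}$ vanishes somewhere in $I$. Therefore
$$\zeta\le\|g\|_{L^\infty(I)}\le|I|^{m-1/2}\|g^{(m)}\|_{L^2(I)}.$$
The lengths sum to at most 2, so convexity gives
$$C\zeta^{-2q}\ge\sum_I|I|^{1-2m}\ge2^{1-2m}J^{2m}.$$
Thus there are at most $C\zeta^{-q/m}$ switches.

Let $\Pi$ contain all policies on this grid with at most that many switches per step. Then $\log|\Pi|\le C_H\zeta^{-q/m}\log(1/\zeta)$. Taking $\zeta$ to be a small multiple of $\epsilon$ and applying Lemma 3 gives
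$$T^\star(\epsilon)\le C_H\,\epsilon^{-2-q/m}\log(1/\epsilon).$$
Here $q/m=\kappa$ if $\tau>\nu$, and $q/m\le\frac32$ otherwise. $\blacksquare$

### B.3 Proof of Theorem 3

We use two properties of the sum kernel (6). A function of $x$ alone has RKHS norm at most $C$ times its $W^m$ norm. A signed measure with zero $x$-marginal has the same embedding norm as under the Gaussian part alone. Constants in this proof depend only on $k_\nu$.

**Construction.** Let $\ell_2=KH$ for a large integer constant $K$. Define $\ell_j$, $w_j$ and $n$ by (7), and put $r_j=\ell_j^{-5}$. Then $\ell_{j+1}\ge e^{\ell_j}$, so $n\ge\exp^{(H-2)}(H)$.

For $2\le j\le H$, put $x_j=(j-1)/H$ and $b_j(x)=b(H(x-x_j))$. The functions $b_j$ have disjoint supports in $(0,1)$.

For $2\le j<H$, let $\lambda_j^+,\lambda_j^-$ be the pair from Lemma 1 with parameters $\ell_j,w_j$, translated by $x_j$. Let $g_j$ be the sum of bumps in (1), at scale $r_j$, that equals $\pm1$ on the support of $\lambda_j^\pm$. Let $g_H$ be the sum of bumps at scale $r_H$ that equals $\xi_i$ at $z_i=x_H+ir_H$, for $i\le n$. Each $g_j$ is supported within $2w_j\le1/(4H)$ of $x_j$. Hence $|g_j|\le b_j$, and (1) gives $\|g_j\|_{W^m}\le C\ell_j^{5m}$.

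For a sign $\theta$, define
$$\mu_1^+=\delta_{(0,1)},\qquad\mu_1^-=\delta_{(0,0)},\qquad\mu_j^\theta=\frac12\sum_{y=\pm1}\lambda_j^{\theta y}\otimes\delta_y\quad(2\le j<H).$$
The reward is $R(s,a)=\frac12+\frac12\,a\,y\,e^{-|s|^2/2}$. It lies in $[0,1]$ and has $\|R\|_\phi\le C$. The transitions are the mixtures
$$P^\xi(\cdot|s,a)=\Big(1-\sum_{j=2}^Hb_j(x)\Big)\delta_{(0,0)}+\sum_{j=2}^H\sum_{\theta=\pm1}\frac{b_j(x)+\theta\,a\,g_j(x)}2\,\mu_{j-1}^\theta.$$

**Embedding.** For $2\le j<H$,
$$\mu_j^+-\mu_j^-=\tfrac12(\lambda_j^+-\lambda_j^-)\otimes(\delta_1-\delta_{-1}).$$
This measure has zero $x$-marginal. The Gaussian kernel is a product over coordinates, so Lemma 1 gives $\|\mu_j^+-\mu_j^-\|_\psi\le\ell_j^{-\ell_j/2}$. Every probability measure has norm at most $\sqrt2$. Expanding $\Theta_{P^\xi}$ into rank-one terms and using (8), we obtain
$$\|\Theta_{P^\xi}\|_{\rm HS}\le C+C\sum_{j=2}^H\|b_j\|_{W^m}+C\ell_2^{5m}+C\sum_{j=2}^{H-1}\ell_j^{-\ell_j/2}\ell_{j+1}^{5m}\le CH^{5m}.$$

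**Values.** Put $v_j^\theta=\int V_{H+1-j}^\star\,d\mu_j^\theta$ and $\Delta=\frac12e^{-1/2}$. We show by induction that $v_j^+-v_j^-=\Delta$ for all $j<H$. For $j=1$, this follows from the definition of $R$.

Let $j\ge2$. On the support of $\mu_j^\theta$ we have $g_j(x)=\theta y$, so action $a$ leads to the law $\mu_{j-1}^{\theta ya}$. The action $a=y$ earns at least $e^{-1}$ more immediate reward than $a=-y$. It loses at most $\Delta<e^{-1}$ in future value, so it is optimal. Hence
$$v_j^\theta=\frac12+\frac12\int e^{-(x^2+1)/2}\,d\mu_j^\theta+v_{j-1}^\theta.$$
The $x$-marginal of $\mu_j^\theta$ does not depend on $\theta$, which completes the induction.

**Regret.** Start episode $t\le n$ at $(z_t,0)$. Both actions earn $\frac12$, and action $a$ leads to the law $\mu_{H-1}^{a\xi_t}$. So the action $-\xi_t$ loses $\Delta$. No transition in an earlier episode involves $\xi_t$. Averaging over uniform $\xi$, as in Lemma 2, gives expected regret at least $\Delta T/2>T/7$. $\blacksquare$
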